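\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsfonts}

\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}\ }
\newcommand{\fine}{\hfill$\blacksquare$\par\medskip}

\begin{document}

\begin{frontmatter}

\title{Periodic and chaotic lockdown calendars\\ in sliding-mode epidemic control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A government that alternates short lockdowns with periods of freedom needs to know when restrictions will return and how long they will last. Bisiacco and Pillonetto proposed a sliding-mode law, with a gain $\lambda$ and a hysteresis threshold, that generates this alternation. Their simulations show regular calendars both in the SEIR model and in the SAIR model, where asymptomatic people transmit. We ask whether this regularity is guaranteed. We first hold the susceptible fraction constant. We assume that the epidemic grows in freedom and declines in lockdown, and that the law prescribes freedom when nobody is infected. For SEIR the answer is yes: for every tuning, all nonzero trajectories approach one periodic calendar, which is given by quadratures. For SAIR, let $\gamma$ be the recovery rate of the observed class and $r$ the growth rate in freedom. Convergence holds for all models with these rates and all thresholds if and only if $\min(\lambda,r)\le\gamma$. Beyond this bound the calendar can be chaotic. For every $\lambda>\gamma$ and all large $r$, there are an SAIR model and a positive-measure set of thresholds for which almost every trajectory has a positive Lyapunov exponent and freedom durations distributed according to a density. For every $r>\gamma$ and all large $\lambda$, some model and threshold give positive topological entropy. When the susceptibles are allowed to decrease and the target prevalence is small, convergence persists up to an error proportional to the target while the assumptions hold uniformly, and topological chaos persists for a number of cycles inversely proportional to the target. The chaotic examples come from limiting regimes. The nominal COVID-19 parameters proposed with the law lie on the regular side.
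\end{abstract}

\end{frontmatter}

\section{Introduction}

Short lockdowns are easier to bear when they can be anticipated. Schools, firms and hospitals can plan around two weeks of closure every two months, but hardly around closures that arrive at erratic intervals. If restrictions follow a timetable, as in the fast periodic policies of \citet{Bin2020}, the dates are known in advance. If they are triggered by epidemic data, the dates are an output of the closed loop, and their regularity has to be proved.

A simple trigger was introduced by \citet{BP1}. Let $I$ be the fraction of infected people and $I_0$ its target. A lockdown starts when $\lambda(I-I_0)+\dot I$ rises above a threshold $\phi$, and ends when it falls below $-\phi$. For $\phi=0$ this is an ideal sliding-mode controller. Its global convergence was studied in that paper for small $\lambda$, and then established for both the SEIR and the SAIR model in \citep{BP2}. The ideal controller switches infinitely fast, so only $\phi>0$ yields an actual \emph{calendar}, that is, a sequence of freedom and lockdown durations. This case was explored by simulation. The two models behaved alike, with nearly periodic calendars after a brief transient.\\

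Here we ask whether the calendar always settles down. We study the question at a fixed susceptible fraction, for $0<\phi<\lambda I_0$ and with reproduction numbers above one in freedom and below one in lockdown. The answer separates the two models. In the SEIR model the calendar always converges to a unique periodic one. In the SAIR model this is guaranteed when either the gain or the free growth rate is at most the recovery rate of the observed class, and the bound cannot be improved. Beyond it the same law can produce chaos. We also show what remains of both behaviours when the susceptibles decrease slowly.\\

Oscillations caused by hysteresis have a long history in control. For linear plants, local stability of relay cycles is treated by \citet{Astrom1995}, and computable certificates of global stability are given by \citet{Goncalves2001}. In the plane, a small hysteresis turns a stable sliding equilibrium into a locally unique stable cycle \citep{Simpson2022}. Large hysteresis has been analysed for particular planar families \citep{Esteban2017,Carvalho2026}. It is also well known that hysteresis around an unstable second-order plant can give a chaotic interval map \citep{Cook1985,Saito1985}. We take from this literature the reduction to an interval map and the mechanism of stretching and folding.

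In epidemiology, \citet{Chladna2020} study an SIR model whose contact rate is switched at two prevalence thresholds, and obtain equilibria and periodic orbits. Chaotic outbreaks are commonly produced by seasonal forcing, alone \citep{Gai2024} or combined with behavioural feedback \citep{Lind2026}.\\

Our setting differs from these. The control multiplies the state, the switching signal contains $\dot I$, and $\phi$ need not be small. There is no forcing, delay, demography or loss of immunity, and both regimes are positive linear systems with real eigenvalues. To our knowledge, neither global convergence of the calendar nor its failure has been proved before for this law.

Section~\ref{Models} presents the models and the assumptions. Section~\ref{Results} describes the findings and what they mean for tuning. The formal statements and their proofs follow the Conclusions, in the Appendix.

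\section{Epidemic models and lockdown calendars}\label{Models}

Let $S,E,A,I$ be the fractions of susceptible, exposed, asymptomatic and (observed) infected people. Omitting the removed class, the \emph{SEIR model} is
\begin{equation}\label{SEIR}
\dot S=-\beta SI,\qquad \dot E=\beta SI-\epsilon E,\qquad \dot I=\epsilon E-\gamma I,
\end{equation}
and the \emph{SAIR model} is
\begin{equation}\label{SAIR}
\begin{gathered}
\dot S=-\beta S(A+I),\qquad \dot A=\beta S(A+I)-(\epsilon_1+\epsilon_2)A,\\
\dot I=\epsilon_1A-\gamma I.
\end{gathered}
\end{equation}
All rates are positive. The contact rate $\beta$ equals $\beta_F$ in freedom and $\beta_L$ in lockdown. Given $\lambda>0$, put
$$
z=\dot I+\lambda I,\qquad z_\pm=\lambda I_0\pm\phi .
$$

\noindent\fbox{\begin{minipage}{.96\textwidth}
{\bf Control law} \citep{BP1}
\begin{itemize}
\item A freedom phase lasts until $z$ reaches $z_+$. Then a lockdown starts.
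\item A lockdown phase lasts until $z$ reaches $z_-$. Then a freedom phase starts. We call this event a \emph{release}.
\end{itemize}
\end{minipage}}
\medskip

When $I_0$ is small, $S$ changes little during a cycle. We therefore start from the \emph{frozen model}, in which $S\in(0,1]$ is a constant, and write $b=\beta S$. Let $X$ be the inflow into the class $I$, so that $X=\epsilon E$ or $X=\epsilon_1A$. Both models become
\begin{equation}\label{Lin}
\dot X=\alpha X+\kappa I,\qquad \dot I=X-\gamma I,
\end{equation}
where
$$
(\alpha,\kappa)=(-\epsilon,\ \epsilon b)\quad\text{(SEIR)},\qquad
(\alpha,\kappa)=(b-\epsilon_1-\epsilon_2,\ \epsilon_1b)\quad\text{(SAIR)}.
$$
States $(X,I)$ are always nonnegative and nonzero. The characteristic polynomial is
$$
P(w)=(w-\alpha)(w+\gamma)-\kappa=w^2+\tau w+D,
$$
and subscripts $F,L$ indicate the phase. The reproduction number is $\mathrm{RN}=b/\gamma$ for SEIR and $\mathrm{RN}=b(\gamma+\epsilon_1)/[\gamma(\epsilon_1+\epsilon_2)]$ for SAIR. In both cases $D$ has the sign of $1-\mathrm{RN}$. Throughout the paper we assume
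\begin{equation}\label{Ass}
\mathrm{RN}_L<1<\mathrm{RN}_F,\qquad 0<\phi<\lambda I_0 .
\end{equation}
The last inequality says that the law prescribes freedom when nobody is infected. Since $P(-\gamma)=-\kappa<0$, we can write
\begin{equation}\label{Roots}
\begin{aligned}
P_F(w)&=(w-r)(w+s), &&r>0,\quad s>\gamma,\\
P_L(w)&=(w+p)(w+q), &&0<p<\gamma<q .
\end{aligned}
\end{equation}
Thus $r$ is the growth rate of the free epidemic, and $\tau_F=s-r$.

A release takes place on the line $z=X+(\lambda-\gamma)I=z_-$. The state is then determined by the value of $I$, which belongs to
$$
J=\{I\ge0:\ (\lambda-\gamma)I\le z_-\}.
$$
This interval is compact when $\lambda>\gamma$. Every trajectory has infinitely many releases (see Proposition~1). We denote the values of $I$ at these instants by $I_1,I_2,\dots$, and the durations of the two phases after the $n$th release by $T_{F,n}$ and $T_{L,n}$. These durations form the calendar. The \emph{return map} $\Pi:J\to J$ is defined by $I_{n+1}=\Pi(I_n)$.

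\section{Results}\label{Results}

\subsection{Main findings}

The following facts hold for the frozen models under \eqref{Ass}.

\begin{itemize}
\item \emph{There is exactly one periodic orbit with one lockdown per period} (Proposition~2). We call its durations $(T_F^*,T_L^*)$ the \emph{nominal calendar}. Both increase strictly with $\phi$.

\item \emph{If $\min(\lambda,r)\le s$, every calendar converges geometrically to the nominal one} (Proposition~3). This covers every SEIR model with every tuning.

\item \emph{For SAIR the exact bound is $\gamma$} (Proposition~4 and Corollary~1). Fix $\gamma$, $r$ and $\lambda$. The calendar converges for all SAIR models with these rates, all $\phi$ and all initial states if and only if
\begin{equation}\label{Sharp}
\min(\lambda,r)\le\gamma .
\end{equation}

\item \emph{Every gain $\lambda>\gamma$ can produce chaos for typical initial states} (Proposition~5). For all large $r$ there are an SAIR model and a set of thresholds $\phi$ of positive measure with the following property. For almost every $I_1$, small errors grow exponentially with the number of cycles, and the histogram of the freedom durations converges to a distribution with a density.

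\item \emph{Every growth rate $r>\gamma$ is compatible with chaos} (Proposition~6). For all large $\lambda$ there are an SAIR model and a threshold for which $\Pi$ has positive topological entropy.
\end{itemize}

\subsection{Consequences for tuning the law}

The nominal calendar can be found without simulating the loop. The values $w_-$ and $w_+$ of $\dot I/I$ at the start and at the end of its freedom phase solve
\begin{subequations}\label{Quad}
\begin{align}
\int_{w_-}^{w_+}\Big(\frac{w}{|P_F(w)|}+\frac{w}{P_L(w)}\Big)dw&=0,\label{Q1}\\
\log\frac{\lambda+w_+}{\lambda+w_-}+\int_{w_-}^{w_+}\frac{w\,dw}{|P_F(w)|}&=\log\frac{\lambda I_0+\phi}{\lambda I_0-\phi},\label{Q2}
\end{align}
\end{subequations}
and then
\begin{equation}\label{Dur}
T_F^*=\int_{w_-}^{w_+}\frac{dw}{|P_F(w)|},\qquad T_L^*=\int_{w_-}^{w_+}\frac{dw}{P_L(w)} .
\end{equation}
As an illustration, take the nominal SEIR values of \citet{BP1}: $\gamma=0.05$, $\epsilon=0.2$, $\beta_F=0.065$, $\beta_L=0.01$, $I_0=0.002$, $\phi=10^{-4}$ and $\lambda=0.2$. The formulas give about 39 days of freedom and 13 of lockdown at $S=1$, and about 50 and 13 at $S=0.95$.

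For SAIR, the condition $r\le s$ reads
$$
\beta_FS\le\gamma+\epsilon_1+\epsilon_2 .
$$
With the values $\gamma=0.05$, $\epsilon_1=0.2$, $\epsilon_2=0.07$ of the same paper, it holds whenever $\mathrm{RN}_F\le5.9$. In that range every tuning allowed by \eqref{Ass} gives a convergent calendar. If nothing is known about the asymptomatic class beyond \eqref{Ass}, the gains that guarantee convergence for all thresholds are exactly those with $\lambda\le\gamma$.

\subsection{Effect of depletion and vaccination}

Proposition~7 concerns the full models \eqref{SEIR} and \eqref{SAIR}, with an optional vaccination rate of order $I_0$. The ratio $\phi/I_0$ is fixed and $I_0$ is small. Suppose that $S$ stays in a compact interval on which \eqref{Ass} and $\min(\lambda,r)\le s$ hold. Then the calendar follows the nominal calendar of the current value of $S$, up to a geometric transient and an error $O(I_0)$.

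Suppose instead that the frozen model has positive entropy. Then there are a ``short'' and a ``long'' range of freedom durations, and an integer $N$, such that every $N$th freedom phase can be prescribed to be short or long at will, over a number of cycles of order $1/I_0$. Each prescription is realized by some initial state. Hence the number of distinct calendars in a single epidemic is exponential in $1/I_0$.

\subsection{Remarks on the mechanism and on the scope of the results}

\begin{itemize}
\item Irregular calendars need two ingredients. The inequality $r>s$ means that the freedom dynamics expands areas in the $(X,I)$ plane. This requires the unobserved class to reproduce itself, which exposed people cannot do. Given $r>s$, the inequality $\lambda>s$ is needed for $z$ to keep falling after some releases, which folds the return map.
\item The infected remain bounded in every frozen model, by \eqref{Bound} below. What chaos destroys is the possibility of forecasting the dates.
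\item The irregular examples have a small rate $\epsilon_1$ of symptom onset and lockdowns that suppress the asymptomatic class quickly. They are not calibrated to COVID-19.
\item Whenever \eqref{Sharp} fails we obtain nonconvergent calendars. We prove chaos only when, in addition, one of $\lambda$ and $r$ is large.
\end{itemize}

\section*{Conclusions}

The ideal sliding-mode law controls the SEIR and the SAIR model equally well. The threshold that makes the law usable also makes the two models behave differently. At a fixed susceptible fraction and under \eqref{Ass}, latency alone never prevents the calendar from becoming periodic, whereas asymptomatic transmission can make it chaotic. Condition \eqref{Sharp} is the exact guarantee of convergence that can be given from the gain, the recovery rate and the free growth rate. Our arguments use a one-dimensional return map and exact knowledge of $I$ and $\dot I$. Models with three infected classes, such as SEAIR, and delayed measurements are not covered.

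\section{Appendix}

Sections~\ref{A1}--\ref{A4} concern the frozen models, and \eqref{Ass} is in force. The loop is unchanged if $X,I,I_0,\phi$ are multiplied by a common factor. Only the ratio $z_+/z_-$ matters, and every ratio larger than one is obtained from exactly one admissible $\phi$.

\subsection{The return map}\label{A1}

Within a phase, both $I$ and $z$ solve $\ddot\xi+\tau\dot\xi+D\xi=0$. Direct computation gives
\begin{equation}\label{zdot}
\dot z=(\lambda-\tau)z-P(-\lambda)I=(\alpha+\lambda)X+\kappa I-\gamma z,
\end{equation}
and
\begin{equation}\label{ydot}
y:=e^{\tau t}\dot z\quad\text{satisfies}\quad \dot y=-De^{\tau t}z .
\end{equation}
Consider a freedom phase starting at $t=0$ on $z=z_-$, or a lockdown phase starting on $z=z_+$. Let $T$ be its duration and $f$ the final value of $I$, both regarded as functions of the initial value of $I$. Then $\Pi=f_L\circ f_F$.

\head{Proposition 1 [One phase].} The duration $T$ is finite and $\dot z(T)\ne0$. Hence $T$ and $f$ are analytic in the initial value and in the parameters. Moreover:
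\begin{itemize}
\item[(i)] $f'=y(0)/y(T)<1$;
\item[(ii)] if $\tau\ge0$, then $f'>-1$;
\item[(iii)] if $\lambda>s$, then $T_F'>0$;
\item[(iv)] any arc of the freedom equations on which $z$ is positive and goes from $z_-$ to $z_+$ is exactly one phase. The same holds for lockdown arcs from $z_+$ to $z_-$.
\end{itemize}

\noindent{\bf Proof:} In freedom, $z=a_1e^{rt}+a_2e^{-st}$ with
$$
a_1=\frac{\lambda+r}{r+s}\,\big[X(0)+(s-\gamma)I(0)\big]>0 .
$$
So $z\to+\infty$ in freedom, while $z\to0<z_-$ in lockdown. This holds from any state, so every phase ends. We have $z>0$ on $[0,T]$, because $ze^{st}$ increases in freedom and $z\ge z_-$ in lockdown.

By \eqref{ydot}, as long as $z>0$ the function $y$ is strictly increasing in freedom and strictly decreasing in lockdown. In freedom, therefore, $z$ may first decrease and then increases, and $y(T)>0$. In lockdown it may first increase and then decreases, and $y(T)<0$. This proves (iv) and transversality. Analyticity follows from the implicit function theorem.

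Use the coordinates $(I,z)$. Let $\mathbf v(t)=(\dot I,\dot z)$, and let $\mathbf e(t)$ be the solution of the linear system with $\mathbf e(0)=(1,0)$. Liouville's formula gives $\det(\mathbf e,\mathbf v)(T)=e^{-\tau T}\dot z(0)$. Since $\mathbf e(T)+T'\mathbf v(T)=(f',0)$, the same determinant equals $f'\dot z(T)$. Thus $f'=y(0)/y(T)$, and the monotonicity of $y$ gives $f'<1$.

Let $t_0$ be the zero of $y$ in $[0,T)$, or $t_0=0$ if there is none. From $\frac{d}{dt}y^2=-2De^{2\tau t}z\dot z$ we get
\begin{equation}\label{Energy}
\begin{split}
y(T)^2-y(0)^2={}&e^{2\tau t_0}|D|\,(z_+^2-z_-^2)\\
&+\int_0^T\big(e^{2\tau t}-e^{2\tau t_0}\big)(-2Dz\dot z)\,dt .
\end{split}
\end{equation}
In both phases $-Dz\dot z$ has the sign of $t-t_0$, so the integral has the sign of $\tau$. If $\tau\ge0$, then $|y(T)|>|y(0)|$, which is (ii).

Finally, by \eqref{zdot}, the derivative of $z(t)$ with respect to $I(0)$ in freedom is $-P_F(-\lambda)(e^{rt}-e^{-st})/(r+s)$. Since $P_F(-\lambda)=(\lambda+r)(\lambda-s)$ and $\dot z(T)>0$, we obtain (iii).\fine

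Because $\kappa>0$, both $X$ and $I$ are positive for $t>0$. So $\Pi$ maps $J$ into its interior.

\subsection{Periodic calendars}\label{A2}

\head{Proposition 2 [The nominal calendar].} The map $\Pi$ has exactly one fixed point $I^*$. It equals $z_-/(\lambda+w_-)$, where $(w_-,w_+)$ is the unique solution of \eqref{Quad} with
\begin{equation}\label{Range}
-\min(p,\lambda)<w_-<0<w_+<r .
\end{equation}
Its durations are \eqref{Dur}, and both are strictly increasing in $\phi$.

\medskip
\noindent{\bf Proof:} There are three steps.

\head{Step 1 [Existence].} Put $M_0=z_+(1/\lambda+1/\gamma)$. In freedom $\dot I\le z_+-\lambda I$. In lockdown $e^{\tau t}\dot I$ is nonincreasing, so $\dot I(t)\le e^{-\tau_Lt}(z_+-\lambda I(0))$, with $\tau_L>\gamma$. Hence, throughout either phase,
\begin{equation}\label{Bound}
I(t)\le\max(I(0),M_0).
\end{equation}
Thus $\Pi$ maps the compact interval $J\cap[0,M]$ into itself for every $M\ge M_0$. In particular it has a fixed point $I^*\le M_0$.

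\head{Step 2 [The equations].} Along the orbit of any fixed point, $w=\dot I/I$ satisfies $w>-\gamma$ and $\dot w=-P(w)$. By \eqref{Roots}, $w$ moves monotonically towards $r$ in freedom and towards $-p$ in lockdown. So there are $\theta_1,\theta_2\in(0,1)$ with
$$
r-w_+=\theta_1(r-w_-),\qquad w_-+p=\theta_2(w_++p).
$$
Solving these linear equations gives $-p<w_-<w_+<r$. Taking $w$ as integration variable yields \eqref{Dur}. The periodicity of $\log I$ is \eqref{Q1}, which forces $w_-<0<w_+$. The identity $z=(\lambda+w)I$ gives $w_->-\lambda$, equation \eqref{Q2} and the formula for the fixed point.

\head{Step 3 [Uniqueness and monotonicity].} Let $m=1/|P_F|+1/P_L$. The solutions of \eqref{Q1} in \eqref{Range} form a curve parametrized by
$$
\nu=\int_0^{w_+}w\,m(w)\,dw=\int_0^{w_-}w\,m(w)\,dw .
$$
Along it $w_+$ increases and $w_-$ decreases. So the first term of \eqref{Q2} increases with $\nu$. The second term has derivative $\chi(w_+)-\chi(w_-)$, where
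$$
\chi=\frac1{m|P_F|}=\frac{P_L}{P_L-P_F}.
$$
Up to a positive constant, $\chi(w)$ equals $(w+q)(w+p)$ for SEIR and
$$
(w+q)\,\frac{w+p}{w+\gamma+\epsilon_1}
$$
for SAIR. Both functions increase for $w>-p$, since $p<\gamma<q$. The left side of \eqref{Q2} is therefore strictly increasing in $\nu$. Hence $\nu$ is unique and increases with $\phi$, and so do the integrals \eqref{Dur}.\fine

\head{Proposition 3 [Global convergence].} If $\min(\lambda,r)\le s$, then $|\Pi'|<1$ on $J$. From every initial state, $I_n\to I^*$ and $(T_{F,n},T_{L,n})\to(T_F^*,T_L^*)$ geometrically. The hypothesis holds in every SEIR model.

\medskip
\noindent{\bf Proof:} Since $\tau_L>0$, Proposition~1 gives $|f_L'|<1$. If $r\le s$, then $\tau_F\ge0$, and it also gives $|f_F'|<1$. Otherwise $\tau_F<0$ and $\lambda\le s$. Then $P_F(-\lambda)\le0$, and \eqref{zdot} shows that $\dot z>0$ at the start of each freedom phase. By Proposition~1(i), $0<f_F'<1$.

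So $|\Pi'|<1$, and $\Pi$ is a contraction on each of the compact invariant intervals $J\cap[0,M]$, $M\ge M_0$. The durations are Lipschitz functions of $I_n$ there. For SEIR, $s-r=\gamma+\epsilon>0$.\fine

\subsection{Loss of convergence in the SAIR model}\label{A3}

All our examples are perturbations of one limiting system. Given $\gamma,r>0$ and a number $q>\gamma$, consider the SAIR models with
\begin{equation}\label{Family}
\epsilon_2=2q,\qquad b_L=q,\qquad b_F=\frac{(r+\gamma)(r+\epsilon_1+2q)}{r+\gamma+\epsilon_1}.
\end{equation}
They can be realized at any $S$ by taking $\beta=b/S$. They satisfy $P_F(r)=0$, so their free growth rate is exactly $r$. They also satisfy $\mathrm{RN}_L<1$ for small $\epsilon_1>0$. At $\epsilon_1=0$, system \eqref{Lin} becomes the \emph{decoupled model}
\begin{equation}\label{Dec}
\dot X=\alpha X,\qquad\dot I=X-\gamma I,\qquad \alpha_F=r,\quad\alpha_L=-q .
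\end{equation}
Here $s=p=\gamma$, and the proof of Proposition~1 applies unchanged to states with $X>0$. Thus the return map of \eqref{Family} is analytic in $(I,z_\pm,\epsilon_1)$ up to $\epsilon_1=0$. On compact sets where $X>0$, it converges with all derivatives to the return map of \eqref{Dec}.

\head{Proposition 4 [An unstable nominal calendar].} Let $\min(\lambda,r)>\gamma$. There are an SAIR model with rates $\gamma,r$ and a threshold $\phi$ for which $\Pi'(I^*)<-1$. For this loop, $T_{F,n}$ has no limit, except for countably many $I_1\in J$.

\medskip
\noindent{\bf Proof:} In \eqref{Dec}, start from $X=1$ and alternate freedom for a time $T$ with lockdown for a time $rT/q$. Then $X$ is periodic. Let $I$ be the corresponding positive periodic solution. As $q\to\infty$, its values at both switching instants tend to
$$
\bar I=\frac{e^{rT}-e^{-\gamma T}}{(r+\gamma)(1-e^{-\gamma T})}.
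$$
Define $z_-$ and $z_+$ as the values of $z=X+(\lambda-\gamma)I>0$ at $t=0$ and $t=T$. Then $z_+-z_-\to e^{rT}-1>0$. By Proposition~1(iv), for large $q$ this solution is an orbit of the control law with these thresholds.

By Proposition~1(i), as $q\to\infty$,
$$
f_L'=e^{-(\gamma+q)rT/q}\,\frac{-qe^{rT}+O(1)}{-q+O(1)}\longrightarrow1
$$
and
$$
f_F'\longrightarrow e^{(r-\gamma)T}\,
\frac{(r+\lambda-\gamma)-\gamma(\lambda-\gamma)\bar I}{(r+\lambda-\gamma)e^{rT}-\gamma(\lambda-\gamma)\bar I}.
$$
As $T\to\infty$, the last expression is asymptotic to
$$
-\frac{\gamma(\lambda-\gamma)}{r(r+\lambda)}\,e^{(r-\gamma)T},
$$
which tends to $-\infty$. Fix $T$, and then $q$, so large that $f_L'f_F'<-1$. By the implicit function theorem, the fixed point and this inequality persist in \eqref{Family} for small $\epsilon_1>0$.

Proposition~3 now forces $\lambda>s$. By Proposition~1(iii), $T_F$ is a homeomorphism of the compact interval $J$ onto its image. So if $T_{F,n}$ converges, then $I_n$ converges, necessarily to $I^*$. Since $I^*$ is repelling, $I_n=I^*$ for some $n$. This happens for only countably many $I_1$, because a nonconstant analytic map on $J$ is finite-to-one.\fine

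Since $s>\gamma$ in every model, Propositions~3 and~4 combine as follows.

\head{Corollary 1 [The exact bound].} Fix $\gamma,r,\lambda>0$. The calendar converges for every frozen SAIR loop with these values that satisfies \eqref{Ass}, and from every initial state, if and only if $\min(\lambda,r)\le\gamma$.

\subsection{Chaotic calendars}\label{A4}

We recall four results on maps of a compact interval into itself. A smooth such map $G$ is called \emph{S-unimodal} here if it sends both endpoints to a fixed endpoint, has a single critical point $v_0$, which is interior and nondegenerate, and has negative Schwarzian derivative
$$
\mathrm{Sch}\,G=\frac{G'''}{G'}-\frac32\Big(\frac{G''}{G'}\Big)^2
$$
away from $v_0$. We write $v_n=G^n(v_0)$.

\begin{itemize}
\item[(R1)] For continuous maps, topological entropy is lower semicontinuous in the uniform norm. It is positive if and only if there are $N\ge1$ and disjoint closed intervals $K_0,K_1$ such that each $G^N(K_i)$ contains $K_0\cup K_1$ in its interior \citep{Misiurewicz1979,Ruette2017}. For a continuous piecewise monotone map, it is positive if the total variation of $G^n$ grows exponentially \citep{MS1980}.

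\item[(R2)] Every attracting or neutral periodic orbit of an S-unimodal map attracts the critical point or an endpoint \citep{Singer1978,dMvS1993}.

\item[(R3)] Let $G_c$ be a smooth family of S-unimodal maps. Suppose that $G=G_{c_0}$ has no attracting or neutral periodic orbit, that $\sum_n|(G^n)'(v_1)|^{-1}<\infty$, and that
$$
\Sigma:=\sum_{n\ge0}\frac{\partial_cG_c(v_n)|_{c=c_0}}{(G^n)'(v_1)}\ne0 .
$$
Then a set of parameters of positive measure, with $c_0$ as a density point, satisfies the Collet--Eckmann condition: the derivative of $G_c^n$ at the critical value grows exponentially. This form of the theorem of \citet{Jakobson1981} is contained in the Main Theorem of \citet{GaoShen2014}.

\item[(R4)] An S-unimodal Collet--Eckmann map has an absolutely continuous invariant probability measure \citep{NvS1991}. Lebesgue almost every orbit is distributed according to this measure and has the same positive Lyapunov exponent; see \citet{Keller1990} and \citet[Chapter~V]{dMvS1993}.
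\end{itemize}

\head{Proposition 5 [Chaos for almost every initial state].} Let $\lambda>\gamma$. For every sufficiently large $r$ there are an SAIR model with rates $\gamma,r$ and a set $\Phi\subset(0,\lambda I_0)$ of positive Lebesgue measure with the following properties. For each $\phi\in\Phi$, the map $\Pi$ has positive topological entropy. Moreover, there are $\Lambda>0$ and an absolutely continuous probability measure $\mu$ such that, for almost every $I_1\in J$,
$$
\frac1n\log|(\Pi^n)'(I_1)|\to\Lambda,\qquad
\frac1n\sum_{j=1}^n\delta_{T_{F,j}}\to\mu\quad\text{weakly}.
$$

\noindent{\bf Proof:} We find a limit of the return maps, check the hypotheses of (R3) for it, and transfer the conclusion to the SAIR model. Put
$$
h(x)=e^x+\tfrac14x,\qquad g(x)=e^x-x .
$$
Since $h$ is a diffeomorphism of $\mathbb R$, the formula
\begin{equation}\label{G}
G_c(h(x))=g(x)+\tfrac54c
\end{equation}
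defines a family of maps of $\mathbb R$.

\head{Step 1 [The limiting family].} Consider \eqref{Dec} with $q=4r$. Put $\eta=\gamma/r$ and $\ell=(\lambda-\gamma)/\gamma>0$. By \eqref{zdot}, within a phase the quantity $z-kX$ decays like $e^{-\gamma t}$, where $k=(\alpha+\lambda)/(\alpha+\gamma)$. Explicitly,
$$
k_F=1+\frac{\ell\eta}{1+\eta},\qquad k_L=1-\frac{\ell\eta}{4-\eta}.
$$
For small $\eta$, let $W$ be the larger root of $\log(W/\eta)=\ell W$. Then $W\sim\ell^{-1}\log(1/\eta)$ as $\eta\to0$. Choose the thresholds
\begin{equation}\label{Thr}
z_-=1,\qquad z_+=1+W-c/\ell,\qquad c\in[-3,-2].
\end{equation}
Let $\eta e^x$, $U$ and $\eta e^{\hat x}$ be the values of $X$ at a release, at the start of the next lockdown and at the next release. With $Y=\log(U/\eta)$, the two durations are $(Y-x)/r$ and $(Y-\hat x)/(4r)$. The switching conditions are
\begin{subequations}\label{Sw}
\begin{align}
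z_+-k_FU&=(1-k_F\eta e^x)\,e^{-\eta(Y-x)},\label{Sw1}\\
z_+-k_LU&=(1-k_L\eta e^{\hat x})\,e^{\eta(Y-\hat x)/4}.\label{Sw2}
\end{align}
\end{subequations}
Write $U=W-c/\ell+\zeta$. For bounded $(x,\hat x,\zeta,c)$, both $U$ and $Y$ are $O(W)$, and
$$
Y-\ell U=c-\ell\zeta+\log(U/W)=c-\ell\zeta+O(1/W).
$$
Equation \eqref{Sw1} becomes $\zeta=O(\eta W)$. Subtracting \eqref{Sw1} from \eqref{Sw2} and dividing by $\eta$ gives
$$
\tfrac54\ell U=-e^{\hat x}+\tfrac14(Y-\hat x)+e^x+(Y-x)+O(\eta W^2).
$$
So \eqref{Sw} is equivalent to
$$
\zeta=o(1),\qquad h(\hat x)=g(x)+\tfrac54(c-\ell\zeta)+o(1).
$$
The remainders are holomorphic in $(x,\hat x,\zeta,c)$ and tend to zero uniformly on bounded subsets of $\mathbb C^4$. By Cauchy's estimates, so do their derivatives. The limiting system has the solution $\zeta=0$, $h(\hat x)=G_c(h(x))$, and its Jacobian in $(\zeta,\hat x)$ is $h'(\hat x)\ne0$. By the implicit function theorem, \eqref{Sw} has a real solution that converges to this one, with all derivatives, on compact sets of real $(x,c)$.

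For small $\eta$ this solution starts from a positive state, has positive durations, and has $z>0$. By Proposition~1(iv) it is an orbit of the control law. Use
$$
v=h\big(\log(X/\eta)\big)
$$
as a coordinate on the release line, and denote the return map by $\Pi_c$. Taking first $r$ large and then $\epsilon_1$ small in \eqref{Family}, we conclude the following. \emph{On any prescribed compact set, the SAIR family $(v,c)\mapsto\Pi_c(v)$ is as close as we wish to $(v,c)\mapsto G_c(v)$ in $C^3$.}

\head{Step 2 [Shape of the limiting maps].} With $v=h(x)$ and $u=e^x$,
\begin{equation}\label{Gp}
G_c'(v)=\frac{u-1}{u+1/4},\qquad G_c(v)-v=\tfrac54(c-x).
\end{equation}
Hence $G_c''>0$, the critical point is $v_0=1$, and the only fixed point is $v_*=h(c)<v_0$.

Put $\pi_g=u/(u-1)$ and $\pi_h=u/(u+1/4)$. Then $\mathrm{Sch}\,g=\pi_g-\frac32\pi_g^2$ and $\mathrm{Sch}\,h=\pi_h-\frac32\pi_h^2$. The chain rule applied to \eqref{G} gives
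$$
h'(x)^2\,\mathrm{Sch}\,G_c(v)=(\pi_g-\pi_h)\Big[1-\tfrac32(\pi_g+\pi_h)\Big].
$$
If $u>1$, then $\pi_g>1>\pi_h>0$, and the product is negative. If $u<1$, then $\pi_g<0<\pi_h<1$. In this case the bracket is positive, because $\pi_h\le2/3$ for $u\le1/2$, while $\pi_g<-1$ for $u>1/2$. So $\mathrm{Sch}\,G_c<0$ away from $v_0$.

\head{Step 3 [The critical orbit].} Write $v_j=G_c^j(v_0)=h(x_j)$ and $u_j=e^{x_j}$. For $c\in[-3,-2]$ we have $v_1=1+\frac54c$. Thus $x_1=4+5c-4u_1<-6$ and $u_1<0.003$. It follows that
$$
v_2=-4-\tfrac{15}4c+5u_1>3.5>h(\log3),
$$
so $u_2>3$. Let $\Delta(c)=v_3-v_*=g(x_2)-g(c)$, and recall that $g$ increases on $(0,\infty)$.
\begin{itemize}
\item For $c=-2$ we have $v_2<3.52<h(\log3.25)$. Hence $g(x_2)<g(\log3.25)<2.1<g(-2)$.
\item For $c=-3$ we have $v_2>7.25>h(\log6)$. Hence $g(x_2)>g(\log6)>4>g(-3)$.
\end{itemize}
Therefore $\Delta(c_0)=0$ for some $c_0\in(-3,-2)$. Write $G=G_{c_0}$. By \eqref{Gp}, its slopes at $v_1$, $v_2$ and $v_3=v_*$ satisfy
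$$
d_1<-3,\qquad d_2>\tfrac12,\qquad d_*<-2 .
$$
So the critical point lands on a repelling fixed point. The sum in (R3) is
$$
\Sigma=\frac54\Big(1+\frac1{d_1}+\frac1{d_1d_2}\,\frac{d_*}{d_*-1}\Big)>\frac54\Big(1-\frac13-\frac23\Big)=0 .
$$
Also,
$$
\Delta'(c_0)=\frac54\Big(1+d_2+d_1d_2-\frac1{1-d_*}\Big)=d_1d_2\Sigma\ne0 .
$$
Finally, $G^2(v_*)=G^2(v_2)=v_*$ and $G^2(v_0)=v_2$. So $G^2$ maps each of $[v_*,v_0]$ and $[v_0,v_2]$ over their union, and the variation of $G^{2n}$ on that union is at least $2^n(v_2-v_*)$.

\head{Step 4 [Transfer to the SAIR model].} By convexity and \eqref{Gp}, $G$ maps
$$
K=[\,v_1-1,\ G(v_1-1)+1\,]
$$
into its interior. The same holds for a slightly larger compact interval $K'$ whose interior contains $K$. By Step~3 and (R1), $G$ has positive entropy on $K$.

To meet the convention on endpoints, we modify $G$ to the right of $K'$. There, $(G')^{-1/2}$ is larger than one and decreasing. It also has positive second derivative, which is equivalent to $\mathrm{Sch}\,G<0$. Continue it smoothly from the right end of $K'$ with negative first derivative, positive second derivative and limit $1/2$. The resulting convex map $\widetilde G$ has a repelling fixed point $\overline v$ to the right of $K'$, with a second preimage $\underline v$ to the left of $K'$. It is S-unimodal on $[\underline v,\overline v]$.

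Let $\rho$ be a smooth function that equals one on $K$ and is supported in the interior of $K'$. Put
$$
\widetilde\Pi_c=\widetilde G+\rho\,(\Pi_c-G).
$$
The inequalities $\widetilde G''>0$ and $2\widetilde G'\widetilde G'''<3(\widetilde G'')^2$ hold on all of $[\underline v,\overline v]$ and are open in $C^3$. So, if the approximation of Step~1 is close enough and $c$ is near $c_0$, the map $\widetilde\Pi_c$ is S-unimodal. It equals $\Pi_c$ on $K$, maps $K$ into its interior, and has positive entropy on $K$ by (R1).

Since $\Delta'(c_0)\ne0$, there is $c_1$ near $c_0$ for which the critical point of $\widetilde\Pi_{c_1}$ lands in three steps on the continuation of $v_*$. By (R2), this map has no attracting or neutral periodic orbit. Each series in (R3) is a finite sum plus a convergent geometric series, and the second one is close to $\Sigma$. Thus (R3) and (R4) apply. For a set of $c$ of positive measure, almost every orbit in $K$ has one positive Lyapunov exponent and is distributed according to one absolutely continuous measure. By \eqref{Thr}, these values of $c$ correspond to a set $\Phi$ of thresholds of positive measure.

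\head{Step 5 [Every orbit enters $K$].} Return to the coordinate $I$, and regard $K$ as a subinterval of $J$. For large $r$ and small $\epsilon_1$ we have
$$
\lambda>s,\qquad\alpha_L+\lambda<0,\qquad\kappa_L<\gamma(\lambda-\gamma).
$$
Since $z\ge(\lambda-\gamma)I$, the second form of \eqref{zdot} gives $\dot z<0$ throughout every lockdown. So $0<f_L'<1$, and hence $\Pi'<1$ on $J$. By the first form of \eqref{zdot}, $\Pi'$ has the sign of a decreasing affine function of $I$. The critical point in $K$ is therefore the global maximum of $\Pi$, and $\Pi(I)\le\max K$ on $J$. For $I<\min K$, the bound $\Pi'<1$ gives
$$
\Pi(I)-I\ge\Pi(\min K)-\min K>0 .
$$
So every orbit enters $K$. As $\Pi$ has a single critical point, preimages of null sets are null, and the conclusions of Step~4 hold for almost every $I_1\in J$. By Proposition~1(iii), $T_F$ is a diffeomorphism onto its image. It carries the invariant measure to an absolutely continuous measure $\mu$.\fine

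The next result exchanges the roles of $\lambda$ and $r$.

\head{Proposition 6 [Chaos for every growth rate above $\gamma$].} Let $r>\gamma$ and $\phi=\gamma I_0/4$. For every sufficiently large $\lambda$ there is an SAIR model with rates $\gamma,r$ for which $\Pi$ has positive topological entropy.

\medskip
\noindent{\bf Proof:} Normalize $I_0=1$ and consider \eqref{Dec} with $q=\lambda^2/\gamma$. Use $w=\dot I/I$ as a coordinate on the release line, restricted to $Q=[-3\gamma/4,\ r-\gamma/4]$. Note that $X=(w+\gamma)I>0$ there.

\head{Step 1 [The limiting map].} For $-\gamma<w<r$, put
$$
H(w)=\int_0^w\frac{\xi\,d\xi}{(r-\xi)(\xi+\gamma)},
$$
and let $\psi(w)$ be the unique point of $[0,r)$ with $H(\psi(w))=H(w)$. Thus $\psi$ is continuous, and $\psi(w)=w$ for $w\ge0$.

In freedom, $w$ stays in $(-\gamma,r)$ and $H(w)-\log I$ is constant. At both ends of the phase, $I=z_\pm/(\lambda+w)=1+O(1/\lambda)$. At the final instant $\dot z=[(\lambda-\tau_F)w-D_F]I>0$, so $w\ge-O(1/\lambda)$. Hence, as $\lambda\to\infty$, the freedom phase sends $w$ to $\psi(w)+o(1)$, uniformly on $Q$.

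The lockdown then starts with $X\ge\gamma-o(1)$. Over a time $1/q$ of the lockdown equations, $(\lambda-\gamma)I$ changes by $O(\lambda/q)=o(1)$, while $X$ loses the fraction $1-1/e>1/2$ of its value. Since $z_+-z_-=\gamma/2$, the lockdown ends within this time. Both $X$ and $w$ drop by $\gamma/2+o(1)$. So the return map converges uniformly on $Q$ to
$$
\Psi(w)=\psi(w)-\gamma/2,
$$
which maps $Q$ into its interior.

\head{Step 2 [Expansion].} For $w<0$, $\psi(w)$ is the value of $\dot I$ when the freedom solution with $I(0)=1$ and $\dot I(0)=w$ returns to $I=1$, at a time $T$. Repeat the computations of Proposition~1 with $I$ in place of $z$, with $\dot I$ as the coordinate along the line, and with both levels equal to one. They give $\psi'=y(0)/y(T)$, where now $y=e^{\tau_Ft}\dot I$. The first term on the right of \eqref{Energy} vanishes, and the integral is negative because $\tau_F=\gamma-r<0$. Hence $\Psi'<-1$ for $w<0$, while $\Psi'=1$ for $w>0$.

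Choose $\delta\in(0,\gamma/4)$ with $\psi(-\delta)<\gamma/4$. Under $\Psi$, points $w\ge0$ move left by $\gamma/2$, and points of $(-\delta,0)$ are sent below $-\delta$. So there is $n_0$ such that every orbit visits $[-3\gamma/4,-\delta]$ at least once in any $n_0$ consecutive steps. On that interval $|\Psi'|\ge d$ for some $d>1$. The variation of $\Psi^n$ is thus at least $|Q|\,d^{\lfloor n/n_0\rfloor}$.

By (R1), $\Psi$ has positive entropy. By lower semicontinuity, so does the return map of \eqref{Dec} for large $\lambda$, and then that of \eqref{Family} for small $\epsilon_1$.\fine

The covering property in (R1) is stable under uniform perturbations. So the positive entropy in Propositions~5 and~6 persists on an open set of all the parameters of the model and of the law.

\subsection{The full models}\label{A5}

We return to \eqref{SEIR} and \eqref{SAIR}. We also allow a measurable vaccination rate $V(t)$, which is subtracted from $\dot S$. Fix all the rates, $\lambda$, the ratio $\phi/I_0\in(0,\lambda)$ and a constant $M$, and assume $0\le V(t)\le MI_0$. Let $S_n$ be the value of $S$ at the $n$th release. Quantities of the frozen model now carry $S$ as an argument.

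\head{Proposition 7 [Slowly decreasing susceptibles].}
\begin{itemize}
\item[(a)] Let $\mathcal S\subset(0,1]$ be a compact interval on which \eqref{Ass} and $\min(\lambda,r)\le s$ hold. There are $C>0$ and $\theta\in(0,1)$ such that, for all small $I_0$ and all $I_1\le MI_0$,
$$
|T_{F,n}-T_F^*(S_n)|+|T_{L,n}-T_L^*(S_n)|\le C(\theta^n+I_0)
$$
as long as $S_1,\dots,S_n\in\mathcal S$.
\item[(b)] Let $\lambda>\gamma$. Suppose that at $\bar S\in(0,1)$ assumption \eqref{Ass} holds and the frozen return map has positive entropy. There are $N\ge1$, $\delta>0$ and disjoint closed intervals $\mathcal T_0,\mathcal T_1$ with the following property. For all small $I_0$ and every binary word $\sigma_0\dots\sigma_m$ with $m\le\delta/I_0$, some release state with $S_1=\bar S$ gives
$$
T_{F,1+jN}\in\mathcal T_{\sigma_j},\qquad j=0,\dots,m .
$$
\end{itemize}

\noindent{\bf Proof:} Divide $X$, $I$ and $z_\pm$ by $I_0$, keeping the same names. Then \eqref{Lin}, the thresholds and $J$ do not depend on $I_0$, and $|\dot S|=O\big(I_0(1+X+I)\big)$.

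\head{Step 1 [One cycle].} Let $(I_n,S_n)$ range over a compact set on which \eqref{Ass} holds. The frozen durations are bounded there. By Gronwall's inequality, on a bounded time interval in one phase, $S$ changes by $O(I_0)$, and $X,I,\dot z$ differ from their frozen values by $O(I_0)$. By Proposition~1, a frozen phase meets its final threshold only at its end, and transversally. By compactness this holds uniformly. Applying it to the two phases in turn gives
\begin{equation}\label{Pert}
I_{n+1}=\Pi(I_n,S_n)+O(I_0),\qquad S_{n+1}=S_n+O(I_0).
\end{equation}
Both durations are within $O(I_0)$ of their frozen values. The true crossings are also transversal, so the switching times and states depend continuously on the initial state.

\head{Step 2 [Part (a)].} Put $M'=\max(M,M_0)+1$. By Proposition~3, there is $\theta\in(0,1)$ with $|\partial_I\Pi|\le\theta$ on $(J\cap[0,M'])\times\mathcal S$. On this set $\Pi\le M'-(1-\theta)$. Indeed, this follows from \eqref{Bound} when $I\le M_0$, and from contraction towards $I^*\le M_0$ otherwise. By \eqref{Pert} and induction, $I_n\le M'$ for small $I_0$.

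By the implicit function theorem, $I^*(S)$ is Lipschitz on $\mathcal S$. So $e_n=|I_n-I^*(S_n)|$ satisfies $e_{n+1}\le\theta e_n+O(I_0)$. Hence $e_n=O(\theta^n+I_0)$, and the bound on the durations follows from Step~1.

\head{Step 3 [Part (b)].} Take $N,K_0,K_1$ from (R1) for $\Pi=\Pi(\cdot,\bar S)$. A contraction has zero entropy, so $\lambda>s$ by Proposition~3. By Proposition~1(iii), the intervals $T_F(K_0)$ and $T_F(K_1)$ are disjoint. Let $\mathcal T_0,\mathcal T_1$ be disjoint closed intervals containing them in their interiors.

Apply Step~1 on the product of the compact interval $J$ and a small closed neighbourhood of $\bar S$. If $\delta$ is small, then $|S_n-\bar S|=O(\delta)$ for $n\le1+N\delta/I_0$. In this range of indices, uniformly in $I_1\in J$,
$$
I_{n+N}=\Pi^N(I_n)+O(\delta+I_0),\qquad T_{F,n}=T_F(I_n)+O(\delta+I_0).
$$
Choose $\delta$ and $I_0$ so small that these errors are below the margins of the inclusions above.

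Start from $Z_0=K_{\sigma_0}$. Suppose that the continuous map $I_1\mapsto I_{1+jN}$ sends a closed interval $Z_j$ onto $K_{\sigma_j}$, with $j<m$. By the intermediate value theorem, the image of $Z_j$ under $I_1\mapsto I_{1+(j+1)N}$ contains $K_0\cup K_1$. So some closed interval $Z_{j+1}\subset Z_j$ is sent onto $K_{\sigma_{j+1}}$. Any $I_1\in Z_m$ has the required calendar.\fine

\end{document}
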